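\documentclass[aps, twocolumn, a4paper]{revtex4-2}

\usepackage{amsmath, amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dr}{\mathsf{d}}

\begin{document}

\title{A martingale proof of the weak-selection threshold for cooperation\\ under the generalized death-birth process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized death-birth process, a player who revises its strategy gives a weight $w<1$ to its own fitness. Wang and Szolnoki used identity by descent to find when weak selection favors cooperation under this rule on joint transitive graphs. Here, we give a short, self-contained proof of their condition for finite, undirected, loop-free graphs with a connected dispersal graph. We add an explicit quadratic term to the number of cooperators and check that the sum is a martingale to first order in the selection strength. Its initial value then gives the fixation probability to that order. The derivation uses no ancestral lineages, neutral correlations, or meeting times. It allows arbitrary dispersal weights and any overlap of the two graphs, and it yields the threshold, its tipping point, and the condition for general two-player prisoner's dilemmas.
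\end{abstract}

\maketitle

\section{INTRODUCTION}
Cooperation is costly to the individual, yet it can spread when players meet and imitate only their neighbors. Evolutionary graph theory turns this observation into a quantitative question \cite{lieberman}: how large must the benefit $b$ of a donation be, relative to its cost $c$? For death-birth updating under weak selection, Ohtsuki {\it et al.} \cite{ohtsuki} obtained the rule $b/c>k$ on large graphs of degree $k$. Exact finite-size conditions followed for homogeneous graphs \cite{taylor,grafen,allen14}, regular graphs \cite{chen,cmn}, and arbitrary weighted graphs \cite{allen17,mcavoy21}.

Wang and Szolnoki \cite{wang} let the updating player take part in the competition with a weight $0\le w<1$, which can be viewed as a self-loop \cite{wang2}. They considered $N$ players on undirected, loop-free, joint transitive interaction and dispersal graphs. Their main result is that, for a connected dispersal graph, weak selection favors cooperation exactly when
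\begin{equation}\label{main}
\Delta\equiv b\,[(1-w)Np-2]-c\,[(1+w)N-2]>0 .
\end{equation}
Here $p$, their $p^{(1,1)}$, is the probability of returning after one step on each graph.

The exact derivations known to us share a plan. They first express the effect of selection through correlations in the neutral process, and then calculate these correlations. Ref.~\cite{wang} imports a selection criterion \cite{nowak10} for the first step and a low-mutation expansion of identity-by-descent probabilities \cite{allen14} for the second. A more direct route, which needs no mutation, combines a perturbation formula for fixation probabilities with a recurrence for meeting or sojourn times \cite{chen,allen17,mcavoy21}.

In this work, we skip both steps. We write down the first-order fixation probability and verify it by looking at a single update. The verification consists of two drifts, Eqs.~(\ref{d1}) and (\ref{d2}), which cancel. It uses only the spectral theorem for symmetric matrices and elementary facts about finite Markov chains.

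The closest earlier work is by Chen, McAvoy, and Nowak \cite{cmn}. For $w=0$ on a single regular graph, they obtained a first-order fixation probability that is quadratic in the initial state. They used a perturbation theorem, coalescing random walks, and a quadratic martingale identity for the number of cooperators. Correcting an observable so as to cancel its drift is the classical perturbed test function method \cite{kushner}. Matrix equations of the type (\ref{B}) are solved by a standard diagonalization \cite{bartels}, which McAvoy \cite{mcavoy26} applied to meeting times, noting also the simplification due to transitivity. Our contribution is the explicit correction and the resulting proof. In the following, we define the model, derive condition (\ref{main}), and extend it to other graphs and games.

\section{MODEL}
\subsection{Interaction and dispersal graphs}\label{graphs}
There are $N\ge2$ players. The interaction and dispersal graphs have weight matrices $A=(a_{ij})$ and $E=(e_{ij})$. Both are symmetric and nonnegative, with zero diagonal and unit row sums. In Ref.~\cite{wang}, each interaction link has weight $1/k$, but we do not need this restriction. The dispersal graph is connected, so that a single player's strategy can take over.

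The graphs are joint transitive: any node can be sent to any other by a permutation whose matrix commutes with both $A$ and $E$. We call such permutations symmetries. The return probability is then the same at all nodes and equals
\begin{equation}
p=\frac1N\tr(EA).
\end{equation}
We write $I$ for the identity matrix, $\one$ for the all-ones vector, and $J=\one\one^\top$.

\subsection{Payoffs on the interaction graph}
A state is a vector $x\in\{0,1\}^N$, where $x_i=1$ marks a cooperator. The number of cooperators is $|x|$. In the donation game, the vector of average payoffs is
\begin{equation}
\pi=Mx,\qquad M=bA-cI .
\end{equation}
The game is a dilemma when $b>c>0$, but our calculation holds for all real $b$ and $c$. The fitness of player $i$ is $F_i=1-\delta+\delta\pi_i$. Weak selection means $\delta\to0^+$ with everything else fixed. Since there are finitely many states, all error terms below are uniform in $x$.

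\subsection{Strategy updates on the dispersal graph}
Put $W=wI+(1-w)E$ with $0\le w<1$. At each step, a uniformly chosen player $i$ copies player $j$ with probability
\begin{equation}\label{rule}
q_{ij}=\frac{W_{ij}F_j}{\sum_l W_{il}F_l},
\end{equation}
where $j=i$ means keeping one's own strategy. This is the rule of Ref.~\cite{wang}. The matrix $L=I-W$ is symmetric and satisfies $L\one=0$. Its eigenvalues are nonnegative because $W$ is stochastic.

Let $\rho(x)$ be the probability of reaching full cooperation from $x$, and let $\rho_n$ be its average over all states with $n$ cooperators. A single cooperator takes over with probability $\rho_C=\rho_1$, and a single defector with probability $\rho_D=1-\rho_{N-1}$. Cooperation is favored if $\rho_C$ exceeds $1/N$ at first order in $\delta$. We will see that the other customary criteria agree with this one.

\section{THEORETICAL ANALYSIS}\label{theory}
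\subsection{A general way to verify a fixation probability}
For a function $f$ of the state, denote its drift by
\[
\dr_\delta f(x)=\mathbb{E}\,[f(x^{t+1})-f(x^t)\mid x^t=x].
\]
Let $\tau$ be the first time at which all players agree. In any mixed state, some dispersal link joins a defector to a cooperator. Hence $|x|$ increases with probability at least some $\varepsilon>0$, independent of the state and of small $\delta$. It follows that $\mathbb{E}\tau\le N\varepsilon^{-N}$.

Suppose that a function $\Phi$ satisfies
\begin{equation}\label{cond}
\Phi(0)=0,\qquad \Phi(\one)=N,\qquad \dr_\delta\Phi=\mathcal{O}(\delta^2).
\end{equation}
Starting from $x$ and summing the drift up to time $\tau$ gives
\begin{equation}\label{stop}
N\rho(x)-\Phi(x)=\mathbb{E}\sum_{t<\tau}\dr_\delta\Phi(x^t)=\mathcal{O}(\delta^2).
\end{equation}
It is therefore enough to exhibit one such $\Phi$.

\subsection{Two drifts of the generalized death-birth rule}
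The first drift is that of the number of cooperators. Expanding Eq.~(\ref{rule}) gives
\[
q_{ij}=W_{ij}\,[1+\delta\pi_j-\delta(W\pi)_i]+\mathcal{O}(\delta^2).
\]
Since $W$ is symmetric with unit row sums,
\begin{align}\label{d1}
\dr_\delta|x|&=\frac1N\Big(\sum_{i,j}q_{ij}x_j-|x|\Big)\nonumber\\
&=\frac\delta N\,x^\top(I-W^2)Mx+\mathcal{O}(\delta^2).
\end{align}

The second is the neutral drift of $x^\top Bx$, where $B$ is any matrix with zero diagonal. Changing $x_i$ by an amount $h$ changes this form by exactly $h\,[(B+B^\top)x]_i$. At $\delta=0$, the mean change of $x_i$ when $i$ is chosen is $-(Lx)_i$. Therefore,
\begin{align}\label{d2}
\dr_0(x^\top Bx)&=-\frac1N(Lx)^\top(B+B^\top)x\nonumber\\
&=-\frac1N\,x^\top(LB+BL)x .
\end{align}
Both drifts are quadratic forms, so we can choose $B$ to make them cancel.

\subsection{The threshold for the donation game}\label{threshold}
Define
\begin{align*}
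\beta&=\frac1N\tr[(I+W)M]=(1-w)pb-(1+w)c,\\
H&=\beta J-(I+W)M .
\end{align*}
Because $LJ=0$ and $N\beta-2(b-c)=\Delta$, we have
\[
\tr H=0,\qquad H\one=\Delta\one,\qquad LH=-(I-W^2)M .
\]
We need a matrix $B$ such that
\begin{equation}\label{B}
B_{ii}=0,\qquad B\one=\Delta\one,\qquad LB+BL=2LH .
\end{equation}

If $A$ and $E$ commute, as they do on periodic lattices with translation-invariant weights, we simply take $B=H$. Indeed, $H$ then commutes with $L$, and its diagonal is constant by transitivity and hence zero.

In general, let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $L$ with eigenvalue $\lambda\ge0$, and take
\begin{equation}\label{Bgen}
B=\sum_{\lambda,\nu}\frac{2\lambda}{\lambda+\nu}\,\Pi_\lambda H\Pi_\nu ,
\end{equation}
with the coefficient read as $1$ when $\lambda=\nu=0$. Forming $LB+BL$ multiplies each term by $\lambda+\nu$, which gives $2LH$. Only the term $\lambda=\nu=0$ contributes to $B\one$, so $B\one=\Delta\one$. Only the terms $\lambda=\nu$ contribute to the trace, so $\tr B=\tr H=0$. Every symmetry commutes with $H$ and with each $\Pi_\lambda$, and thus with $B$. The diagonal of $B$ is therefore constant, hence zero. This proves (\ref{B}).

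Now set
\begin{align*}
\Phi(x)&=|x|+\frac\delta2\,x^\top B(\one-x)\\
&=\Big(1+\frac{\delta\Delta}{2}\Big)|x|-\frac\delta2\,x^\top Bx .
\end{align*}
The first line shows that $\Phi(0)=0$ and $\Phi(\one)=N$. In the second line, use Eqs.~(\ref{d1}), (\ref{d2}), and (\ref{B}), together with $\dr_\delta(x^\top Bx)=\dr_0(x^\top Bx)+\mathcal{O}(\delta)$:
\begin{align*}
\dr_\delta\Phi&=\frac\delta N\,x^\top\big[(I-W^2)M+LH\big]x+\mathcal{O}(\delta^2)\\
&=\mathcal{O}(\delta^2).
\end{align*}
Thus (\ref{cond}) holds, and Eq.~(\ref{stop}) gives
\begin{equation}\label{any}
\rho(x)=\frac{|x|}{N}+\frac{\delta}{2N}\sum_{i\ne j}B_{ij}\,x_i(1-x_j)+\mathcal{O}(\delta^2).
\end{equation}
When $n$ cooperators are placed at random, $x_i(1-x_j)$ has mean $n(N-n)/[N(N-1)]$ for $i\ne j$. The entries of $B$ sum to $N\Delta$. We have proved the following.

\medskip\noindent{\bf Theorem.} {\it On the joint transitive graphs of Sec.~\ref{graphs}, with connected dispersal graph, for $0\le w<1$, $0<n<N$, and all real $b$ and $c$,
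\begin{equation}\label{rhon}
\rho_n=\frac nN+\delta\,\frac{n(N-n)}{2N(N-1)}\,\Delta+\mathcal{O}(\delta^2).
\end{equation}
In particular, cooperation is favored if and only if condition (\ref{main}) holds.}
\medskip

The other criteria follow at once. By Eq.~(\ref{rhon}),
\begin{equation}\label{CD}
\rho_{C}=\frac1N+\frac{\delta\Delta}{2N},\qquad \rho_{D}=\frac1N-\frac{\delta\Delta}{2N},
\end{equation}
up to $\mathcal{O}(\delta^2)$. If each player starts with a strategy chosen by a fair coin, as in the simulations of Ref.~\cite{wang}, then Eq.~(\ref{any}) gives the fixation probability $1/2+\delta\Delta/8+\mathcal{O}(\delta^2)$.

For the low-mutation criterion we recall a standard argument \cite{fudenberg}. Suppose that each copied strategy mutates with a small probability $\mu$. The two homogeneous states are left at the same rate, of order $\mu$. The following excursion has bounded mean duration and ends in the opposite state with probability $\rho_C+\mathcal{O}(\mu)$ or $\rho_D+\mathcal{O}(\mu)$, respectively. As $\mu\to0$, the stationary fraction of cooperators therefore tends to
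\[
\frac{\rho_C}{\rho_C+\rho_D}=\frac12+\frac{\delta\Delta}{4}+\mathcal{O}(\delta^2).
\]
At first order, every criterion is decided by the sign of $\Delta$.

Now let $b,c>0$. Since $\partial\Delta/\partial w=-N(pb+c)<0$, focal weight always works against cooperation. If $p\le2/N$, then $\Delta\le0$ for all $w$. If $p>2/N$, define
\begin{equation}\label{star}
\Big(\frac bc\Big)^*=\frac{(1+w)N-2}{(1-w)Np-2},\qquad w^\star=1-\frac{2}{Np}.
\end{equation}
For $w<w^\star$, cooperation is favored exactly when $b/c>(b/c)^*$, and this threshold increases strictly with $w$. At the tipping point $w^\star$, it jumps from $+\infty$ to $-\infty$. For $w\ge w^\star$, cooperation is never favored.

Suppose in particular that a player has the same $k$ neighbors on both graphs and that $a_{ij}=1/k$ on the links. Then $p=1/k$ whatever the dispersal weights are, so
\begin{equation}\label{k}
\Big(\frac bc\Big)^*=\frac{N-2+Nw}{N-2k-Nw}\,k,\qquad w^\star=1-\frac{2k}{N}.
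\end{equation}
As $N\to\infty$, the threshold tends to $k(1+w)/(1-w)$.

\section{COMPARISON WITH KNOWN VALUES}
For $N=2$, the process can be solved directly. The cooperator has payoff $-c$ and the defector has payoff $b$. The odds that cooperation wins are
\[
\frac{F_C\,[wF_C+(1-w)F_D]}{F_D\,[wF_D+(1-w)F_C]}=1-2\delta w(b+c)+\mathcal{O}(\delta^2).
\]
Hence $\rho_C=1/2-\delta w(b+c)/2+\mathcal{O}(\delta^2)$. This agrees with Eq.~(\ref{CD}), since $p=1$ and $\Delta=-2w(b+c)$.

For the $6\times6$ square lattice with $k=4$, Eq.~(\ref{k}) gives $w^\star=7/9$. The thresholds at $w=0$, $0.4$, $0.6$, and $0.8$ are $34/7$, $242/17$, $139/4$, and $-314$. These are the values tested by Monte Carlo simulation in Ref.~\cite{wang}.

\section{OTHER GRAPHS AND GAMES}
First, we relax the symmetry assumption. It was used only to show that $B$ has zero diagonal. If $A$ and $E$ commute and $EA$ has constant diagonal, then $B=H$ works with no symmetry at all. This covers every connected $k$-regular graph serving as both interaction and dispersal graph, with weights $1/k$. There, with $\bar x=\one-x$, the sum in Eq.~(\ref{any}) is
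\begin{multline*}
\beta\,|x|\,|\bar x|-[(1+w)b-(1-w)c]\,x^\top E\bar x\\
-(1-w)b\,x^\top E^2\bar x .
\end{multline*}
At $w=0$, this recovers the thresholds of Refs.~\cite{chen,cmn}.

Equation~(\ref{rhon}) also holds if only the dispersal graph is transitive, and thus if the two graphs are transitive separately. Fixation probabilities solve a finite linear system that is nonsingular at $\delta=0$, so they depend smoothly on the fitness values near neutrality. Since $A$ enters only through $\delta A$, the first-order coefficient of $\rho_n$ is affine in $A$. It is unchanged by the relabeling $A\mapsto UAU^\top$ for any permutation matrix $U$ that commutes with $E$. We may therefore replace $A$ by its average over these relabelings. The average is joint transitive with $E$ and has the same $p$, so the theorem applies.

Second, we consider a general two-player game. A cooperator receives $R$ or $S$, and a defector receives $T$ or $P$, against a cooperator or a defector, respectively. We follow the linearity argument of Tarnita {\it et al.} \cite{tarnita}, which is brief in this setting. Each $F_i-1$ is a weighted average of the four numbers $\delta(R-1)$, $\delta(S-1)$, $\delta(T-1)$, and $\delta(P-1)$. Hence $\rho_C$ is a smooth function of them near zero. Exchanging the names of the strategies shows that $\rho_D$ is the same function with its arguments in reverse order. To first order, $\rho_C-\rho_D$ thus depends only on $R-P$ and $T-S$. We can evaluate it in the donation game with
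\begin{equation}\label{equiv}
b-c=R-P,\qquad b+c=T-S,
\end{equation}
where it equals $\delta\Delta/N$ by Eq.~(\ref{CD}).

For a prisoner's dilemma, $T>R>P>S$, Eq.~(\ref{equiv}) gives $b>c>0$. All conclusions of Sec.~\ref{threshold} about the role of $w$ therefore carry over to the criterion $\rho_C>\rho_D$. Increasing $w$ lowers the first-order advantage of cooperation. It is never positive if $p\le2/N$ or $w\ge w^\star$.

For $N\ge3$, connectedness gives $p\le\max_{i,j}e_{ij}<1$. The condition $\Delta>0$ can then be written as $\sigma R+S>T+\sigma P$, with
\begin{equation}
\sigma=\frac{1+p+w(1-p)-4/N}{1-p+w(1+p)} .
\end{equation}
This is the structure coefficient of Ref.~\cite{wang}. Its derivative with respect to $w$ has the sign of $1-(N-1)p$.

\section{CONCLUSION}
On finite joint transitive graphs with connected dispersal, the weak-selection condition for the generalized death-birth process follows from one update step. Selection gives the number of cooperators a quadratic drift. Neutral copying gives the opposite drift to a weighted count of cooperator-defector pairs. Their sum is a martingale to first order, and its initial value determines the fixation probability from any state.

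The calculation also explains the form of the threshold. The terms proportional to $N$ in $\Delta$ come from the trace of $(I+W)M$, which contains the focal weight and the overlap of the graphs. The finite-size term $-2(b-c)$ comes from its row sum. The tipping point is the weight at which the benefit makes equal contributions to the two.

\end{document}
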